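# What Trials of Finite Length Identify About the Partial Coherence Graph of a Point Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial coherence graphs of neuronal spike trains are estimated from repeated trials, whose number can grow but whose length is fixed by the experiment. We ask which graphs are consistent with the complete law of one trial. For Poisson cluster processes, including linear Hawkes processes, we find the exact answer. A trial gives an upper bound on the graph distance between each pair of neurons, set by the smoothness of their cross-covariance, and it gives nothing else. Every graph obeying these bounds is the partial coherence graph of a mixing point process with exactly the same trial law. For exponential excitation, the identified edges are the pairs whose cross-covariance jumps at lag zero. For gamma excitation, the compatible graphs are those that join every synaptically connected pair by a sufficiently short path. The absence of an edge is never identified.

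**Keywords:** Partial coherence; Partial identification; Hawkes process; Cross-correlogram; Realisability.

## 1 Introduction

Let $\mathbf N=(N_1,\dots,N_p)$ be a stationary point process with rate vector $\Lambda$ and covariance density $\mu$. Thus $\mu_{qr}(\tau)$ is the covariance density of $dN_q(t+\tau)$ and $dN_r(t)$. Following Bartlett (1963), the spectral density matrix is

$$
S(\omega)=D+\frac1{2\pi}\int e^{-i\omega\tau}\mu(\tau)\,d\tau,\qquad D=\frac{\operatorname{diag}(\Lambda)}{2\pi}.
$$

With $\Theta=S^{-1}$, the partial coherence of $N_q$ and $N_r$ is $|\Theta_{qr}|^2/(\Theta_{qq}\Theta_{rr})$. The *partial coherence graph* joins $q$ and $r$ unless this vanishes at every frequency (Dahlhaus, 2000; Eichler et al., 2003).

Pinkney et al. (2024) estimate $\Theta(\omega)$ by a penalised Whittle likelihood, with one taper per experimental trial. Their guarantees first let the trial length tend to infinity, whereas their stimulated trials last one second. This raises a question that precedes any choice of estimator: **given unlimited trials of length $L$, which partial coherence graphs can be ruled out?**

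A graph imposes equations at every frequency, and the trial law fixes moments of every order, so one might expect few graphs to survive. We show that the only constraints are pairwise. Suppose it is known that $\|S(\omega)-D\|=O(|\omega|^{-a})$ for some $a>1$. Then neurons at graph distance $d$ have a cross-spectrum of order $|\omega|^{-ad}$, and this decay is visible within a trial as smoothness of $\mu_{qr}$. Our main result is the converse: every connected graph satisfying these bounds is attained by a point process with the observed trial law. We also solve the problem when the covariance density is only known to be square integrable.

Several lines of work are close to this one. Inference for high-dimensional partial coherence is developed by Krampe and Paparoditis (2022) and Deb et al. (2026) for time series of growing length. Within the Hawkes family, the network is determined by second-order structure (Bacry and Muzy, 2016) and can be learned efficiently (Mossel and Sridhar, 2026). Without such a model, Pötscher (2002) showed that estimating a spectral density at a point is ill-posed. Shah and Peters (2020) and Lundborg et al. (2022) showed that tests of conditional independence can have no power. The latter results concern finitely many samples from a law that determines the hypothesis, while here the sampled law itself does not determine it.

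Graphical covariance extension (Avventi et al., 2013) matches covariances on the edges and diagonal only, and need not produce a point process. Jung and Lee (2026) construct Hawkes and common-input processes that agree to second order, but not in law. Kuna et al. (2007) study which correlation functions point processes can have, and Goldstein et al. (2017) study stationary extensions of a window law. We know of no earlier description of the identified set of graphs for a point process.

The necessary conditions below are elementary. They use the polynomial argument of Demko et al. (1984), and they formalise the old practice of reading sharp correlogram features as direct connections (Moore et al., 1970). The contribution is their sufficiency, with exact equality in law and no weak-coupling assumption.

## 2 Preliminaries

### 2.1 Trials and Compatible Graphs

Fix $L>0$. The *trial law* of a process is the law of its restriction to $(0,L]$. It determines $\Lambda$, and it determines $\mu$ almost everywhere on $(-L,L)$.

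**Definition 2.1.** For $a\ge0$, let $\mathcal P_a$ be the class of simple, strictly stationary, mixing $p$-variate point processes with the following properties:

- The rates are positive and the covariance density is square integrable.
- The spectrum $S$ is continuous, with eigenvalues bounded above and away from zero.
- $\|S(\omega)-D\|=O(|\omega|^{-a})$ as $|\omega|\to\infty$.

Fourier transforms are understood in $L^2$ where necessary. The exponent $a$ expresses prior knowledge of how sharp a correlogram can be, and $\mathcal P_0$ is the largest class.

**Definition 2.2.** A graph $\mathcal G$ on $\{1,\dots,p\}$ is *compatible with $\mathbf N$ in $\mathcal P_a$* if some $\mathbf N'\in\mathcal P_a$ has the trial law of $\mathbf N$ and has partial coherence graph exactly $\mathcal G$.

We write $d_{qr}$ for distance in $\mathcal G$, with $d_{qr}=\infty$ between different components.

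### 2.2 Poisson Cluster Processes

A cluster $\xi$ is a finite set of events $(t,q)$ with distinct times. Given a finite measure $Q$ on clusters, take a Poisson process of pairs $(s,\xi)$ with intensity $ds\,Q(d\xi)$ and superpose the translates $\xi+s$. If $\int|\xi|^2dQ<\infty$, the resulting process is mixing and has spectrum

$$
S(\omega)=\frac1{2\pi}\int\hat\xi(\omega)\hat\xi(\omega)^H\,Q(d\xi),\qquad \hat\xi_q(\omega)=\sum_{(t,q)\in\xi}e^{-i\omega t}.\tag{1}
$$

**Lemma 2.1.** *Suppose each cluster is divided into pieces, with events in different pieces at least $L$ apart. Treating the pieces as separate clusters, each translated arbitrarily, does not change the trial law.*

*Proof.* For $f\ge0$ supported in $(0,L]$, the negative logarithm of the Laplace functional is $\iint\{1-e^{-f(\xi+s)}\}\,ds\,Q(d\xi)$, where $f(\xi)$ denotes the sum of $f$ over $\xi$. At most one piece of $\xi+s$ meets $(0,L]$, so the integrand is a sum over pieces. The integral of each term over $s$ is translation invariant. ∎

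## 3 Identification of Partial Coherence Graphs

### 3.1 Bounds on Graph Distance

The first result needs no cluster structure.

**Proposition 3.1.** *Let $a\ge0$, let $\mathcal G$ be compatible with $\mathbf N$ in $\mathcal P_a$, and let $\zeta\in C_c^\infty(-L,L)$. If $d_{qr}=\infty$, then $\mu_{qr}=0$ almost everywhere on $(-L,L)$. If $2\le d_{qr}<\infty$, then the Fourier transform of $\zeta\mu_{qr}$ is integrable and is $O(|\omega|^{-ad_{qr}})$.*

*Proof.* See Section S.1 of the Supplementary Material. ∎

In particular, a jump in $\mu_{qr}$ at a lag shorter than $L$ forces the edge $\{q,r\}$, whichever other neurons are recorded.

### 3.2 The Identified Set

We make the following assumptions on the process that generates the data.

**A1.** $\mathbf N$ is a Poisson cluster process with $\int|\xi|^2dQ<\infty$. For some $\nu>0$, each singleton cluster $\{(0,q)\}$ has $Q$-mass at least $2\nu$.

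**A2.** The covariance density exists and is square integrable, and $\|S(\omega)-D\|=O(|\omega|^{-a})$.

**A3.** For some $\zeta\in C_c^\infty(-L,L)$, the Fourier transform of $(1-\zeta)\mu$ is integrable and is $O(|\omega|^{-ap})$.

Every stable linear Hawkes process with positive background rates satisfies A1 (Hawkes and Oakes, 1974), as does any subset of its coordinates. Together, A1 and A2 imply $\mathbf N\in\mathcal P_a$. Assumption A3 says that the sharp features of the correlograms occur at lags shorter than a trial.

**Proposition 3.2 (Characterisation of Compatible Graphs).** *Let $a=0$ or $a>1$, and assume A1–A3. A graph $\mathcal G$ is compatible with $\mathbf N$ in $\mathcal P_a$ if and only if the following hold for every pair $q\ne r$.*

*(i) If $d_{qr}=\infty$, then $\mu_{qr}=0$ almost everywhere on $(-L,L)$.*

*(ii) If $2\le d_{qr}<\infty$, then $S_{qr}$ is integrable and $S_{qr}(\omega)=O(|\omega|^{-ad_{qr}})$.*

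*Sufficiency does not require A3. The process $\mathbf N'$ can be chosen with $S'\succeq(\nu/4\pi)I$, and with every edge of $\mathcal G$ present at a prescribed frequency $\omega_*$.*

*Proof.* See Section S.2 of the Supplementary Material. ∎

When $a=0$, only integrability matters in (ii). When $a>1$, only the decay rate matters.

The construction has three steps. We first regroup the clusters into long repeated patterns, as Lemma 2.1 permits. This concentrates the dependence in narrow spectral peaks of nearly rank one, which nearly fit any connected graph. Next, we show that a Poisson component can carry any small spectral correction while remaining exactly Poisson on each trial. Finally, a fixed point argument finds a correction that makes the required partial coherences vanish exactly. The use of repetition is related to the periodic extensions of Goldstein et al. (2017). Meeting a non-convex constraint by rapid oscillation is the idea of convex integration (Gromov, 1986).

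**Corollary 3.1.** *Under the assumptions of Proposition 3.2, let $p\ge3$.*

*(a) No pair is a non-edge of every compatible graph.*

*(b) The pair $\{q,r\}$ is an edge of every compatible graph if and only if $S_{qr}$ is not integrable (for $a=0$), or is not $O(|\omega|^{-2a})$ (for $a>1$).*

*(c) Suppose $\mathcal G$ satisfies (i) and (ii). Consider any test, based on any number of independent trials, of the hypothesis that the process lies in $\mathcal P_a$ and has graph $\mathcal G$. Its power at $\mathbf N$ is at most its size.*

*Proof.* The complete graph satisfies (i) and (ii), which gives (a). If $S_{qr}$ has the regularity in (b), the complete graph less $\{q,r\}$ is compatible. If it does not, Proposition 3.1 and A3 exclude $d_{qr}\ge2$. In (c), the data have the same law under $\mathbf N$ and $\mathbf N'$. ∎

A single recording of length $T$, cut into contiguous tapers, is covered by taking $L=T$.

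## 4 Hawkes Processes

### 4.1 Exponential and Gamma Excitation

Consider a stable Hawkes process with positive background rates whose excitation functions have Fourier transforms

$$
G_{qr}(\omega)=\alpha_{qr}(\beta_{qr}+i\omega)^{-\kappa},\qquad \alpha_{qr}\ge0,\quad\beta_{qr}>0,\quad\kappa\ge1.
$$

These functions are proportional to $t^{\kappa-1}e^{-\beta_{qr}t}$. The case $\kappa=1$ is the model simulated by Pinkney et al. (2024). Call a pair $q\ne r$ *synaptic* if $\alpha_{qr}+\alpha_{rq}>0$.

**Proposition 4.1.** *The following hold for every $L>0$.*

*(a) For $\kappa=1$, a graph is compatible in $\mathcal P_0$ if and only if it connects every synaptic pair by a path and contains as an edge every pair with $\alpha_{qr}\Lambda_r\ne\alpha_{rq}\Lambda_q$.*

*(b) For $\kappa>1$, a graph is compatible in $\mathcal P_0$ if and only if it connects every synaptic pair by a path.*

*(c) Let $1<a\le\kappa$, with $\kappa$ not an odd integer. A graph is compatible in $\mathcal P_a$ if and only if*

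$$
d_{qr}\le\kappa/a\quad\text{for every synaptic pair }\{q,r\}.
$$

*Proof.* See Section S.3 of the Supplementary Material. ∎

The true partial coherence graph typically also joins non-synaptic neurons that share a target. None of these additional edges is identified.

### 4.2 A Three-Neuron Example

Let three neurons have unit background rates. The only interaction is from neuron 1 to neuron 3, with excitation function $(f*f)/9$, where $f$ is a probability density on $(0,1)$. The partial coherence graph is the single edge $\{1,3\}$. Singletons of the three types occur at rates $e^{-1/9}$, $1$ and $1$.

Put $R=L+1$ and let $U$ have density $f$. Regroup some singletons into two families of pairs, each of rate $1/3$. In the first, neuron 2 fires at lag $U+R$ from neuron 1. In the second, neuron 3 fires at lag $U-R$ from neuron 2. By Lemma 2.1 the trial law is unchanged, and by (1),

$$
2\pi S'_{21}=\tfrac13e^{-i\omega R}\hat f,\qquad 2\pi S'_{32}=\tfrac13e^{i\omega R}\hat f,\qquad 2\pi S'_{31}=\tfrac19\hat f^{\,2},\qquad 2\pi S'_{22}=1 .
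$$

Hence $S'_{32}S'_{21}=S'_{31}S'_{22}$, so $\Theta'_{31}\equiv0$. The new graph has edges $\{1,2\}$ and $\{2,3\}$, and is the complement of the original. The eigenvalues of $2\pi S'$ lie in $[1/3,2]$ for every $L$, so the ambiguity can occur with uniformly well-conditioned spectra.

The example also shows that the exponent 2 in Definition 2.1 is sharp. For $f(t)=1/(2\sqrt t)$, the cross-covariance $\mu_{31}$ jumps at zero, which forces the edge $\{1,3\}$ in $\mathcal P_0$. The regrouped process lacks that edge, and its covariance density lies in $L^s$ for every $1\le s<2$.

## 5 Discussion

The information in a trial about the partial coherence graph can be read from pairwise correlograms, without inverting a matrix. This does not contradict the consistency results of Pinkney et al. (2024), which fix the process and let trials lengthen. It shows that, at fixed trial length, selecting among the graphs in Proposition 3.2 requires a further assumption. Examples are a parametric model, a known memory length, or a known bound on the condition number.

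The result has limits. We have not proved sufficiency for $0<a\le1$, and A1 excludes inhibition and refractoriness. The constructed process need not be a Hawkes process. Its covariance density is square integrable, but we do not show that it is integrable. Its upper spectral bound and decay constant may depend on $L$ and $\mathcal G$. Finally, identification is a population statement, and the number of trials needed to detect a forced edge is a separate question.

# Supplementary Material

We write $\|\cdot\|$ for the operator norm and $\check F(\tau)=\int e^{i\omega\tau}F(\omega)\,d\omega$. A matrix function is *symmetric* if its values are Hermitian and $F(-\omega)=\overline{F(\omega)}$. A matrix is *supported on $\mathcal G$* if its off-diagonal entries vanish on non-edges.

Let $\mathcal C$ be the set of positive definite matrices whose inverses are supported on $\mathcal G$. It is invariant under positive scaling, under complex conjugation, and under $X\mapsto VXV^H$ for invertible diagonal $V$. Put $w(\omega)=(1+|\omega|)^{-a}$.

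A *Poisson factor* is a translation-equivariant measurable function of countably many independent, independently marked homogeneous Poisson processes. Poisson factors are strictly stationary and mixing. All processes constructed below are of this kind.

## S.1 Proof of Proposition 3.1

**Lemma S.1.** *If $X\in\mathcal C$ and $1\le d=d_{qr}<\infty$, then $|X_{qr}|\le\|X\|\,\|X^{-1}\|^d\,\|X-I\|^d$.*

*Proof.* The matrix $Y=I-X^{-1}=X^{-1}(X-I)$ is supported on $\mathcal G$, so $(Y^j)_{qr}=0$ for $0\le j<d$. Now use $X=\sum_{j<d}Y^j+Y^dX$. ∎

Let $\mathbf N'$ be as in Definition 2.2, so that $\mu'=\mu$ almost everywhere on $(-L,L)$. If $d_{qr}=\infty$, then $\Theta'$ and $S'$ are block diagonal with $q$ and $r$ in different blocks. Hence $\mu'_{qr}=0$.

Otherwise, Lemma S.1 applied to $D^{-1/2}S'D^{-1/2}$ gives $|S'_{qr}|\le C\|S'-D\|^{d_{qr}}$. This is $O(w^{d_{qr}})$. It is integrable for $d_{qr}\ge2$, because $S'-D$ is bounded and square integrable. The Fourier transform of $\zeta\mu_{qr}=\zeta\mu'_{qr}$ is the convolution of $S'_{qr}$ with a Schwartz function, which preserves both properties. ∎

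## S.2 Proof of Proposition 3.2

Necessity follows from Proposition 3.1 and A3, on writing $\mu=\zeta\mu+(1-\zeta)\mu$.

For sufficiency, note that $\mu_{qr}(\tau)\,d\tau$ is the $Q$-mean number of within-cluster pairs of types $q,r$ with lag in $d\tau$. By (i), in $Q$-almost every cluster, events from different components of $\mathcal G$ are at least $L$ apart. By Lemma 2.1 we may make the components independent without changing the trial law. Each component satisfies A1 and A2, and one with a single vertex needs no modification. We may therefore assume that **$\mathcal G$ is connected and $p\ge2$**.

Set

$$
\underline k=\frac{\nu}{2\pi},\quad \bar k=\sup_\omega\|S(\omega)\|,\quad h=\frac{\pi}{10L},\quad J_n=[nh,(n+1)h),\quad \omega_n=(n+\tfrac12)h .
$$

Let $e_{qr}=\max(1,d_{qr})$. Call a matrix function $F$ *graded* if $|F_{qr}|\le Cw^{e_{qr}}$ for some $C$ and all $q,r$. By A2 and (ii), $S-D$ is graded. Let $\Pi$ denote a Poisson process of rate $\nu$ in each coordinate.

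### Step 1: Regrouping the Clusters

For $X\succeq0$, define

$$
\phi(X)=\inf\{\operatorname{Tr}(\Gamma-X):\Gamma\in\mathcal C,\ \Gamma\succ X\}.
$$

By scaling, allowing $\Gamma\succeq X$ gives the same infimum.

**Lemma S.2.**

*(a) $\phi$ is homogeneous and upper semicontinuous, with $0\le\phi(X)\le p\operatorname{Tr}X$. It is continuous on positive definite matrices.*

*(b) $\phi(vv^H)=0$ whenever no coordinate of $v$ vanishes.*

*(c) If $\underline kI\preceq A\preceq\bar kI$ and $P\succeq0$, then, with $C=C(p,\underline k,\bar k)$,*

$$
\phi(A+P)\le\phi(A)+C\operatorname{Tr}P,\qquad
\phi(A)\le C\sum_{d_{qr}\ge2}|A_{qr}|+C\sum_{q\ne r}|A_{qr}|^2 .
$$

*Proof.* (a) The condition $\Gamma\succ X$ is open in $X$, and positive multiples of $I$ lie in $\mathcal C$. The function $\phi+\operatorname{Tr}$ is monotone and homogeneous, so it is continuous at positive definite points.

(b) Let $\mathcal L$ be the Laplacian of $\mathcal G$. The matrices $\operatorname{diag}(v)(t\mathcal L+I/p)^{-1}\operatorname{diag}(v)^H$ lie in $\mathcal C$. Since $\mathcal G$ is connected, they decrease to $vv^H$ as $t\to\infty$.

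(c) The first bound follows from $A+P\preceq(1+\operatorname{Tr}P/\underline k)A$. For the second, write $A=V+O$ with $V$ its diagonal. Then

$$
A^{-1}=V^{-1}-V^{-1}OV^{-1}+V^{-1}OA^{-1}OV^{-1}.
$$

Let $Y$ be the part of $A^{-1}$ on non-edges, and let $y=\|Y\|$. This identity bounds $y$ by the right-hand side of the claim, so it suffices to prove $\phi(A)\le Cy$. If $y\le1/(4\bar k)$, then $A^{-1}-Y-yI$ is supported on $\mathcal G$ and lies between $(1-2\bar ky)A^{-1}$ and $A^{-1}$. Its inverse is an admissible $\Gamma$ and gives the bound. For larger $y$, use (a). ∎

**Lemma S.3.** *For each $\epsilon\in(0,1)$ there exist a Poisson cluster process $\mathbf N^0$, a continuous symmetric $S^1:\mathbb R\to\mathcal C$, and diagonal matrices $D_n=D_{-n-1}$ between $\underline kI$ and $\bar kI$, such that:*

*(a) The independent sum $\mathbf N^0+\Pi$ has the trial law of $\mathbf N$. Its spectrum $S^0$ is continuous, $S^0\succeq\underline kI$, and $S^0-S$ decays faster than any power.*

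*(b) $E=S^1-S^0$ is graded, $E\succeq0$ and $\int\|E\|\le\epsilon$. The matrix $S^1(\omega_*)^{-1}$ is non-zero on every edge.*

*(c) Let $\tilde D=D_n$ on $J_n$. Both $S^1-D$ and $S^1-\tilde D$ are graded, and $\|S^1-\tilde D\|\le\epsilon$ outside a set of measure at most $\epsilon$.*

*Proof.* Put $\epsilon'=\epsilon^2/24$.

*The background.* Remove mass $\nu$ from each singleton to form $\Pi$. Split the rest of $Q$ as $Q_1+Q_2$, where $Q_1$ carries the clusters with at most $K$ events, all in $[-K,K]$. Write $S=\underline kI+S^{(1)}+S^{(2)}$ accordingly.

Fix a smooth probability density on $(-1,1)$ with compact support, and rescale it by $\sigma\le1$. We call this the jitter density. Let $\chi$ be the squared modulus of its Fourier transform. Then $\chi$ is an even Schwartz function with values in $[0,1]$. It has Lipschitz constant at most $2\sigma$, and $\chi(0)=1$. Define

$$
A=S-\chi S^{(1)}=D_\chi+(1-\chi)(S-D)+\chi S^{(2)},\qquad D_\chi=\chi\underline kI+(1-\chi)D,
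$$

and set $D_n=D_\chi(\omega_n)$. We have $\underline kI\preceq A\preceq\bar kI$.

The function $S-D$ is square integrable, tends to zero at infinity, and has integrable non-edge entries by (ii). Also $\sup\|S^{(2)}\|\to0$ as $K\to\infty$. By Lemma S.2(c) and dominated convergence, taking $\sigma$ small and then $K$ large gives

$$
\int\phi(A)\le\epsilon',\qquad \sup\|A-\tilde D\|\le\epsilon'.\tag{S.1}
$$

*The patterns.* Choose an integer $n_0$ so large that $\nu_1=|Q_1|/n_0<\nu$, where $|Q_1|$ is the total mass. A pattern is a random list $(\xi_1,\dots,\xi_{n_0})$. Its first $p$ entries are the singletons of types $1,\dots,p$. The others are independent draws from the measure obtained by removing mass $\nu_1$ from each singleton in $Q_1$ and normalising. Thus $\nu_1\sum_l\operatorname{Law}(\xi_l)=Q_1$.

For $\vartheta$ in the torus $\mathbb T^{n_0}$, put

$$
v(\omega,\vartheta)=\sum_le^{-i\vartheta_l}\hat\xi_l(\omega).
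$$

The coordinate $v_q$ equals $e^{-i\vartheta_q}$ plus terms free of $\vartheta_q$. Hence no coordinate vanishes for almost every $\vartheta$, and there $\phi(vv^H)=0$.

Given a finite partition of the patterns into classes $j=1,\dots,J$, define

$$
W_j(\omega,\vartheta)=\frac{\nu_1\chi(\omega)}{2\pi}\,\mathbb E[vv^H;\ \text{class }j].
$$

By homogeneity, $\sum_j\phi(W_j)=(\nu_1\chi/2\pi)\,\mathbb E\,\phi(\mathbb E[vv^H\mid\text{class}])$. Take increasing finite partitions that generate the Borel sets. Since $v$ is bounded, martingale convergence, upper semicontinuity and the reverse Fatou lemma give a partition with

$$
\iint\sum_j\phi(W_j)\,d\vartheta\,d\omega\le\epsilon'.\tag{S.2}
$$

Here and below, integrals over tori are normalised.

*Repetition.* Choose rationally independent numbers $s_1,\dots,s_{n_0},s'_1,\dots,s'_J$. From a pattern of class $j$, build one large cluster by placing a copy of $\xi_l$ at each position $R(s_l+us'_j)$, for $u=0,\dots,M-1$. Shift every copy by an independent jitter. Let $\mathbf N^0$ consist of these clusters at rate $\nu_1/M$, together with those of $Q_2$.

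For fixed $M$ and large $R$, different copies are at least $L$ apart. Lemma 2.1 then shows that $\mathbf N^0+\Pi$ has the required trial law. Averaging (1) over the jitters gives $S^0(\omega)=\Phi(\omega,R\omega s,R\omega s')$, where

$$
\Phi(\omega,\vartheta,\theta)=A(\omega)+\sum_jX_jW_j(\omega,\vartheta),\qquad X_j=\frac1M\Big|\sum_{u=0}^{M-1}e^{-iu\theta_j}\Big|^2 .
$$

In particular $\|S^0-S\|\le C\chi$ for some constant $C$, which proves (a).

Fix $(\omega,\vartheta)$ and let $\theta$ be uniform. The $X_j$ are independent with mean one, and they tend to zero almost surely as $M\to\infty$. We claim that

$$
\limsup_{M\to\infty}\mathbb E_\theta\,\phi(\Phi)\le\phi(A)+\sum_j\phi(W_j).\tag{S.3}
$$

Take any $\Gamma_j\in\mathcal C$ with $\Gamma_j\succ W_j$. Choose $t\ge1$ such that $t(\Gamma_j-W_j)\succeq A+\sum_lW_l$ for all $j$. There are three cases.

1. All $X_j\le t$. This event contributes $\phi(A)$ in the limit, by bounded convergence.
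2. One $X_j>t$ and all the others are at most 1. Then $\Phi\preceq X_j\Gamma_j$, so $\phi(\Phi)\le X_j\operatorname{Tr}(\Gamma_j-W_j)$. These events contribute at most $\sum_j\operatorname{Tr}(\Gamma_j-W_j)$.
3. On the remaining event $\mathcal B$, at least two of the $X_j$ exceed 1. Independence gives $\mathbb E[X_j;\mathcal B]\le\mathbb P(\max_{l\ne j}X_l>1)\to0$, and also $\mathbb P(\mathcal B)\to0$. By Lemma S.2(a), the contribution vanishes.

Optimising over the $\Gamma_j$ proves (S.3).

Now let $\mathcal F=\phi(\Phi)+\min\{1,\operatorname{Tr}(\Phi-A)\}$. The mean over $\theta$ of the second term tends to zero. By Lemma S.2(c), $\mathbb E_\theta\mathcal F\le\phi(A)+C\chi$ uniformly in $M$. Hence (S.1)–(S.3) give $\iiint\mathcal F<3\epsilon'$ for some $M$, which we fix.

The function $\mathcal F$ is continuous and bounded by $\phi(A)+CM\chi$. Therefore

$$
\int\mathcal F(\omega,R\omega s,R\omega s')\,d\omega\longrightarrow\iiint\mathcal F\qquad(R\to\infty).
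$$

To see this, truncate in $\omega$ and approximate uniformly by trigonometric polynomials with continuous coefficients. Rational independence and the Riemann–Lebesgue lemma remove every non-constant term. So, for large $R$,

$$
\int\big[\phi(S^0)+\min\{1,\operatorname{Tr}(S^0-A)\}\big]\,d\omega\le3\epsilon'.\tag{S.4}
$$

*The function $S^1$.* For each $\omega$, consider the Hermitian matrices $\Theta$ supported on $\mathcal G$ such that

$$
0\prec\Theta\prec S^0(\omega)^{-1},\qquad \operatorname{Tr}\{\Theta^{-1}-S^0(\omega)\}<\phi(S^0(\omega))+\epsilon'e^{-|\omega|}.
$$

They form a non-empty convex set, and the conditions are open in $(\omega,\Theta)$. A partition of unity gives a continuous selection $\Theta(\omega)$. Averaging it with $\overline{\Theta(-\omega)}$ makes it symmetric. Adding a suitable small multiple of an even bump function times the adjacency matrix makes all edge entries non-zero at $\omega_*$. Set $S^1=\Theta^{-1}$.

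By (S.4), $\int\operatorname{Tr}E\le5\epsilon'$. Comparison with the diagonal matrix $D+\|S^0-D\|I$ gives $\phi(S^0)=O(w)$, so $S^1-D=O(w)$. Lemma S.1 then shows that $S^1-D$ is graded. So are $E$ and $S^1-\tilde D$, because $S^0-S$ and $\tilde D-D$ decay faster than any power.

Finally, by Markov's inequality, $\operatorname{Tr}(S^0-A)$ and $\operatorname{Tr}E$ are both at most $\epsilon/3$ outside a set of measure at most $24\epsilon'/\epsilon=\epsilon$. With (S.1), this proves (c). ∎

### Step 2: Processes That Are Poisson on Every Trial

**Lemma S.4.** *There is $\epsilon_0=\epsilon_0(p,\nu,L)>0$ with the following property. Let $\Delta$ be continuous, symmetric and integrable, with $\check\Delta=0$ on $[-5L,5L]$. Suppose $\Delta\succeq-c_nI$ on $J_n$, where $c_n=c_{-n-1}\ge0$ and $\sum c_n\le\epsilon_0$. Then some simple Poisson factor $\Pi'$ has the trial law of $\Pi$ and covariance density $\check\Delta$.*

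*Proof.* Let $\Xi$ be the Matérn hard-core process consisting of the points of a unit Poisson process that have no other point within distance $2L$. Write $\lambda_\Xi>0$ for its rate.

*A bounded signal.* Let $F$ be continuous, symmetric, integrable and everywhere positive definite. We first construct a centred, continuous, $\mathbb R^p$-valued Poisson factor $Z$ such that

$$
\mathbb E\,Z(t+\tau)Z(t)^T=\check F(\tau),\qquad \sup_t|Z(t)|\le C_L\Big(\int\operatorname{Tr}F\Big)^{1/2}.\tag{S.5}
$$

Choose $x_0$ so that $[-x_0,x_0]$ carries half of $\int\operatorname{Tr}F$. Put $F_1=\frac12F1_{[-x_0,x_0]}$ and $m_1=\int\operatorname{Tr}F_1$. Mark each $x\in\Xi$ independently with:

- a frequency $\varpi_x$ drawn from the density $\operatorname{Tr}F_1/m_1$;
- a vector $v_x$ from an orthonormal eigenbasis of $F_1(\varpi_x)$, drawn with probability proportional to its eigenvalue;
- an independent uniform phase $U_x$.

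Let $g$ be a real, even Schwartz function with $\int g^2=1$ and $\hat g$ supported in $[-1,1]$. For $T>0$, set

$$
Z_1(t)=\Big(\frac{2m_1}{\lambda_\Xi}\Big)^{1/2}\sum_{x\in\Xi}g(t/T-x)\operatorname{Re}\big\{v_xe^{i\varpi_x(t-Tx)+iU_x}\big\}.
$$

The points of $\Xi$ are separated, so $|Z_1|\le C_L\sqrt{m_1}$. The phases remove all cross terms, so the covariance is $\check F_1(\tau)\,(g*g)(\tau/T)$. The spectrum $\tilde F_1$ of $Z_1$ is therefore the convolution of $F_1$ with an even probability density on $[-1/T,1/T]$.

For large $T$, continuity and positivity of $F$ give $\tilde F_1\preceq\frac34F$ everywhere. The remainder $F-\tilde F_1$ satisfies the same hypotheses as $F$ and has three quarters of its integrated trace. Repeating the construction independently gives a uniformly convergent sum $Z=\sum_lZ_l$ that satisfies (S.5).

*The choice of $F$.* Fix an even, bounded, continuous, integrable $f_0>0$ such that $f_0\ge1$ on $[-h,h]$ and $\check f_0$ is supported in $[-L,L]$. A multiple of a Fejér kernel convolved with a Gaussian will do. Take

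$$
F=\Delta+\Big\{\epsilon_0f_0+\sum_nc_nf_0(\cdot-\omega_n)\Big\}I .
$$

Then $F\succ0$, and $\check F=\check\Delta$ outside $[-L,L]$. Since $\check\Delta(0)=0$, we have $\int\operatorname{Tr}F\le2p\epsilon_0\int f_0$. So the signal $Z$ is bounded by a constant multiple of $\sqrt{\epsilon_0}$.

*The point process.* Take a copy of $\Xi$ independent of $Z$, and call the intervals $(x,x+L]$, for $x\in\Xi$, *blocks*. Let $\pi_0>0$ be the probability that a fixed time lies in a block, and put $b=e^{p\nu L}/(\nu\pi_0)$.

Given $(\Xi,Z)$, generate $\Pi'$ independently on each block and on the complement of the blocks. On the complement, use the law of $\Pi$. On a block $\mathcal I$, use the following density relative to the law of $\Pi$:

$$
\begin{cases}
1-b\nu\sum_q\int_{\mathcal I}Z_q & \text{if there are no events},\\
1+bZ_q(t) & \text{if the only event is }(t,q),\\
1 & \text{otherwise}.
\end{cases}
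$$

This integrates to one, and it is non-negative if $\epsilon_0$ is small.

Blocks are more than $L$ apart, so a trial meets at most one of them. The conditional trial law is therefore affine in $Z$. Since $Z$ is centred and independent of $\Xi$, its average is the trial law of $\Pi$.

Within a block, the conditional mean intensity is $\nu+b\nu e^{-p\nu L}Z_q(t)=\nu+Z_q(t)/\pi_0$. The conditional second factorial moment density within a block is still $\nu^2$, because configurations with two or more events are unaltered. Conditional independence now gives covariance density

$$
\check F(\tau)\,\pi_0^{-2}\,\mathbb P(0\text{ and }\tau\text{ lie in distinct blocks}).
$$

For $|\tau|\le L$ the probability is zero. For $L<|\tau|\le5L$ we have $\check F=\check\Delta=0$. For $|\tau|>5L$ the probability is $\pi_0^2$, since whether $t$ lies in a block depends only on the underlying Poisson points in $[t-3L,t+2L]$. In each case the expression equals $\check\Delta(\tau)$. ∎

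### Step 3: Exact Correction

It remains to modify $S^1$ within $\mathcal C$ so that its difference from $S^0$ satisfies Lemma S.4. We choose a small $\eta$, then a small $\epsilon$ in Lemma S.3, and then a large $\lambda$. Constants $C$ and $c$ in this step depend only on $\mathcal G,a,L,\underline k$ and $\bar k$.

Define the scales

$$
\delta_n=\eta\min\{1,\lambda w(\omega_n)\},\qquad\text{so that}\qquad \delta_l/\delta_n\le(1+h|n-l|)^a.\tag{S.6}
$$

Let $\mathcal N_nX$ be the matrix with entries $X_{qr}/\delta_n^{e_{qr}}$. Write $|X|$ for the largest modulus of an entry, and $|X|_n=|\mathcal N_nX|$. For a real sequence $z$, put

$$
\|z\|_*=\sup_n|z_n|+\sum_n\delta_n|z_n| .
$$

*Smallness.* Suppose $\eta<\min(1,h/2)$ and $\epsilon<\min(\eta,\underline k\eta^{p+1})$. Let $I_n=(\omega_n-\eta,\omega_n+\eta)$ and $\epsilon_n=\int_{J_n}|E|_n$. For large $\lambda$, we claim that

$$
\|(\epsilon_n)\|_*\le3\eta^{-p}\epsilon,\tag{S.7}
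$$

and that for every $n$ the open set

$$
O_n=\{\omega\in I_n\setminus\{\pm\omega_*\}:|D_n^{-1/2}S^1(\omega)D_n^{-1/2}-I|_n<\eta\}
$$

has measure greater than $\eta$.

On cells with $\lambda w(\omega_n)\ge1$, we have $|X|_n\le\eta^{-p}\|X\|$. Lemma S.3(c) gives the claim about $O_n$, and these cells contribute at most $2\eta^{-p}\epsilon$ to (S.7). If $a=0$, there are no other cells once $\lambda\ge1$.

On the other cells, gradedness bounds $|E|_n$ and $|S^1-D_n|_n$ by $C'/(\eta\lambda)$, for $\lambda\ge1/\eta$ and some $C'$ independent of $\lambda$. The claim about $O_n$ follows for large $\lambda$. The contribution to (S.7) is at most

$$
\frac{C'h}{\eta\lambda}+C'h\sum_{\lambda w(\omega_n)<1}w(\omega_n),
$$

which tends to zero because $a>1$.

*Available directions.* For Hermitian $B\succeq I$ supported on $\mathcal G$, define $\Psi(B)_{qr}=(B^{e_{qr}})_{qr}$. We claim that these matrices, together with $-I$, positively span all Hermitian matrices.

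If not, some Hermitian $Y\ne0$ satisfies $\operatorname{Tr}Y\le0$ and $\operatorname{Tr}\{Y\Psi(B)\}\ge0$ for all such $B$. Diagonal choices of $B$ show that $Y_{qq}\ge0$, so $Y$ has zero diagonal. Now take $B=(p+1)I+U\mathsf AU^H$, where $\mathsf A$ is the adjacency matrix and $U$ is diagonal and unitary. This gives

$$
\sum_{q\ne r}Y_{rq}\,n_{qr}\,U_{qq}\overline{U_{rr}}\ge0,
$$

where $n_{qr}\ge1$ counts shortest paths. The left-hand side has mean zero over $U$, so it vanishes identically. Hence $Y=0$, a contradiction.

Fix non-negative representations of the elements of a basis and of their negatives. This yields finitely many matrices $B_1,\dots,B_k$ and continuous functions $x_0,\dots,x_k\ge0$ such that, for every Hermitian $Y$,

$$
Y=\sum_{j=1}^kx_j(Y)\Psi(B_j)-x_0(Y)I,\qquad \sum_{j=0}^kx_j(Y)\le C|Y|.\tag{S.8}
$$

**Lemma S.5.** *Let $\eta$ be sufficiently small. For each $n\ge0$ and Hermitian $Y$ with $|Y|\le c\eta$, there is a continuous function $P=P_n[Y]$, vanishing outside $O_n$, such that $S^1+P\in\mathcal C$, $S^1+P\succeq S^1/2$, and*

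$$
\Big|\mathcal N_n\!\int P-Y\Big|\le C\eta|Y|,\qquad \int|P|_n\le C|Y|,\qquad P\succeq-\frac{C\delta_n|Y|}{\eta}I,\qquad\|P\|\le C\delta_n .
$$

*The map $Y\mapsto P_n[Y]$ is continuous into $L^1$.*

*Proof.* Conjugation by $D_n^{-1/2}$ preserves $\mathcal C$, commutes with $\mathcal N_n$, and changes norms by bounded factors. We may thus assume $D_n=I$. Write $\delta=\delta_n\le\eta$ and $x_j=x_j(Y)$. On $O_n$ we have $\|S^1-I\|\le p\eta\delta\le\delta$.

Choose disjoint sets $O_{n,0},\dots,O_{n,k}\subset O_n$, each a finite union of open intervals of total length $\eta'=\eta/(k+1)$. Fix a continuous function with values in $[0,1]$ that vanishes outside $(0,1)$ and equals one on an interval of length $1-\eta$. For $s\in[0,1]$, let $t_{j,s}$ consist of a rescaled copy of this function on the initial fraction $s$ of each interval of $O_{n,j}$.

On $O_{n,0}$, put $u=t_{0,1}/\int t_{0,1}\le C/\eta$ and

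$$
P=-\delta x_0uS^1 .
$$

For small $c$ we have $x_0u\le1$. So $S^1+P$ is a multiple of $S^1$ by a factor of at least $1/2$. Since $\mathcal N_n(\delta S^1)=I+O(\eta)$, this set contributes $-x_0\{I+O(\eta)\}$ to $\mathcal N_n\int P$.

On $O_{n,j}$, for $j\ge1$, put $\Gamma_j=(I-\delta B_j)^{-1}$. Then $\Gamma_j\in\mathcal C$ and $\Gamma_j\succeq(1+\delta)I\succeq S^1$. For small $c$ we have $x_j\le\eta'$. With $t=t_{j,x_j/\eta'}$, define

$$
S^1+P=\big\{(1-t)(S^1)^{-1}+t\,\Gamma_j^{-1}\big\}^{-1}.
$$

This matrix lies in $\mathcal C$, between $S^1$ and $\Gamma_j$. Hence $P\succeq0$ and $\|S^1+P-I\|\le C\delta$, and Lemma S.1 gives $|P|_n\le C$.

On $O_{n,j}$, the function $P$ vanishes outside a set of measure $x_j$, and $t=1$ on a subset of measure at least $(1-\eta)x_j$. Where $t=1$, the Neumann series gives

$$
\mathcal N_nP=\mathcal N_n(\Gamma_j-I)-\mathcal N_n(S^1-I)=\Psi(B_j)+O(\eta).
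$$

So this set contributes $x_j\{\Psi(B_j)+O(\eta)\}$ to $\mathcal N_n\int P$.

Summing the contributions and using (S.8) proves the bounds. Continuity in $Y$ follows by dominated convergence. ∎

For a sequence with $Y_{-n-1}=\overline{Y_n}$, write $P_n=P_n[Y_n]$ for $n\ge0$, and set $P_{-n-1}(\omega)=\overline{P_n(-\omega)}$. We seek a sequence for which

$$
\Delta=E+\sum_nP_n
$$

has $\check\Delta=0$ on $[-5L,5L]$.

*Sampling.* Take a smooth, real, even $\zeta_0$ supported in $[-15L,15L]$ whose translates by multiples of $20L$ sum to one. The function

$$
\psi(\omega)=\frac1{20L}\int\zeta_0(\tau)e^{i\omega\tau}d\tau
$$

is a real, even Schwartz function with $\psi(nh)=1\{n=0\}$. Expanding the periodisation of $\zeta_0(\tau)e^{i(\omega-h/2)\tau}$ in a Fourier series gives

$$
e^{i\omega\tau}=\sum_n\psi(\omega-\omega_n)e^{i\omega_n\tau},\qquad|\tau|\le5L .
$$

It therefore suffices to solve

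$$
\mathcal N_n\int\psi(\omega-\omega_n)\Delta(\omega)\,d\omega=0\qquad\text{for all }n.\tag{S.9}
$$

*The fixed point.* Let $\mathcal K$ be convolution with the sequence $(1+|n|)^{-2}(1+h|n|)^{-a}$. By (S.6), its operator norm for $\|\cdot\|_*$ is at most $C$. For $\omega\in I_l$, the mean value theorem gives

$$
|\psi(\omega-\omega_n)-1\{l=n\}|\le C\eta\,(1+|n-l|)^{-2}(1+h|n-l|)^{-a(p+1)}.
$$

Also $|X|_n\le(1+h|n-l|)^{ap}|X|_l$, again by (S.6). By Lemma S.5, equation (S.9) therefore takes the form

$$
Y_n+\mathcal E_n+\mathcal R_n(Y)=0,\qquad \mathcal E_n=\mathcal N_n\int\psi(\omega-\omega_n)E(\omega)\,d\omega,
$$

where, termwise,

$$
|\mathcal E|\le C\,\mathcal K(\epsilon_n),\qquad |\mathcal R(Y)|\le C_1\eta\,\mathcal K|Y| .
$$

Here $C_1$ is a constant of the same kind as $C$.

Fix $\eta$ so small that Lemma S.5 applies and $C_1\eta\mathcal K$ has norm at most $1/2$. Let $z=(I-C_1\eta\mathcal K)^{-1}|\mathcal E|$. Then $z_n=z_{-n-1}\ge0$, and (S.7) gives $\|z\|_*\le C\eta^{-p}\epsilon$. Choose $\epsilon$ so small that $\sup z_n\le c\eta$ and $C\eta^{-1}\sum\delta_nz_n\le\epsilon_0$, where $C$ is the constant of Lemma S.5. Then fix $\lambda$ as above.

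Consider the Hermitian sequences with $Y_{-n-1}=\overline{Y_n}$ and $|Y_n|\le z_n$. They form a convex set that is compact in the product topology. The map $Y\mapsto-\mathcal E-\mathcal R(Y)$ preserves this set, because $z=|\mathcal E|+C_1\eta\mathcal Kz$. It is continuous by Lemma S.5 and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, which solves (S.9).

*Conclusion.* The resulting $\Delta$ is continuous and symmetric. It is integrable, since $\sum_n\int\|P_n\|\le C\sum_n\delta_nz_n$. It is $O(w)$, since $E$ is graded and $\|P_n\|\le C\delta_n$. As $E\succeq0$, we have $\Delta\succeq-C\eta^{-1}\delta_nz_nI$ on $J_n$. So Lemma S.4 supplies a process $\Pi'$.

Let $\mathbf N'$ be the independent sum $\mathbf N^0+\Pi'$. It is a simple Poisson factor with the trial law of $\mathbf N$. Its spectrum is

$$
S'=S^0+\Delta=S^1+\sum_nP_n .
$$

This function is continuous, takes values in $\mathcal C$, and satisfies $S'\succeq\frac12\underline kI$. The difference $S'-S$ is integrable and $O(w)$, hence square integrable. Thus $\mathbf N'\in\mathcal P_a$. Finally, $S'(\omega_*)=S^1(\omega_*)$, so every edge is present at $\omega_*$ and the partial coherence graph is exactly $\mathcal G$. ∎

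## S.3 Proof of Proposition 4.1

By Hawkes (1971),

$$
2\pi S=(I-G)^{-1}\operatorname{diag}(\Lambda)(I-G^H)^{-1},
$$

and stability makes $(I-G)^{-1}$ bounded. The $j$th derivative of $S-D$ is therefore $O(|\omega|^{-\kappa-j})$ for every $j\ge0$. This gives A2 for $a\le\kappa$. Repeated integration by parts shows that $\mu$ agrees with a Schwartz function outside any neighbourhood of zero. So A3 holds for every $L$.

For $q\ne r$, as $\omega\to+\infty$, the Neumann series gives

$$
2\pi S_{qr}(\omega)=\omega^{-\kappa}\big(e^{-i\pi\kappa/2}\alpha_{qr}\Lambda_r+e^{i\pi\kappa/2}\alpha_{rq}\Lambda_q\big)+O(\omega^{-\kappa-1}).\tag{S.10}
$$

Let $d^0$ be distance in the graph of synaptic pairs. The same series gives $S_{qr}=O(|\omega|^{-\kappa d^0_{qr}})$, and $S_{qr}\equiv0$ if $d^0_{qr}=\infty$. A synaptic pair has positive cross-covariance at arbitrarily short lags. Condition (i) of Proposition 3.2 therefore says exactly that $\mathcal G$ connects every synaptic pair.

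For $\kappa=1$, (S.10) shows that $S_{qr}$ is integrable if and only if $\alpha_{qr}\Lambda_r=\alpha_{rq}\Lambda_q$. For $\kappa>1$ it is always integrable. This proves (a) and (b).

If $\kappa$ is not an odd integer, the leading coefficient in (S.10) has non-zero real part for every synaptic pair. Condition (ii) then forces $ad_{qr}\le\kappa$ on those pairs. Conversely, these inequalities and the triangle inequality give $ad_{qr}\le\kappa d^0_{qr}$ for all pairs, so (ii) holds. This proves (c). ∎
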